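# Optimal and arbitrarily tight tangent lower bounds for logistic log-likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tangent lower bounds on logistic log-likelihoods underlie many minorize-maximize (MM) algorithms and variational Bayes (VB) approximations. Anceschi et al. (2024) showed that their piece-wise quadratic (PQ) bound is the best that can be formed from a quadratic and an absolute value. This article enlarges that class by $k$ exponential terms, which keep Gaussian expectations in closed form, and determines all the undominated bounds for every $k$. The PQ theorem is the case $k=0$. One explicit bound is concave and has error $O((3+2\sqrt2)^{-k}/k)$ times that of PQ, uniformly in the argument and in the tangent location. Its error relative to the squared Hellinger distance has the smallest order possible in the class. A second explicit bound also dominates PQ, retains a generalized lasso structure, and reaches any relative error with a number of pieces of optimal order. With relative error $\varepsilon$, each MM step multiplies the optimality gap by at most $\varepsilon$, and VB comes within $\varepsilon p$ of the smallest Kullback–Leibler divergence attainable by a Gaussian, for $p$ predictors and any data. PQ admits neither guarantee.

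**Keywords:** Chebyshev system; Logit link; Minorize-maximize; Tangent minorizer; Variational Bayes

## 1. Introduction

Inference under a logit link often proceeds by replacing the log-likelihood with a simpler function that lies below it and touches it at a chosen point. In MM algorithms (Hunter and Lange, 2004) this function should be easy to maximize, and its accuracy governs the number of iterations. In VB it should have a closed-form Gaussian expectation, and its accuracy limits the quality of the approximate posterior.

The classical choices are the quadratic bounds of Böhning and Lindsay (1988) and Jaakkola and Jordan (2000). The second is optimal among quadratics (De Leeuw and Lange, 2009). Anceschi et al. (2024) added an absolute value, obtained the sharper PQ bound, and proved it optimal in the enlarged class. None of these bounds has adjustable accuracy. The numerically fitted piece-wise quadratics of Marlin et al. (2011) and the truncated exponential series of Komodromos et al. (2024) can be refined at will. However, they are fixed functions that cannot be made tangent at a prescribed point, and the worst-case error of the series decays only as the inverse of the number of terms.

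Here we obtain explicit bounds that are tangent, concave, uniformly above PQ, and as accurate as desired. Section 2 introduces the measure of accuracy. Section 3 extends the PQ optimality theorem to a sequence of larger classes. Section 4 gives the two new bounds, with matching limits on what their classes can achieve. Section 5 derives guarantees for MM and VB that do not depend on the data. The Supplementary Material discusses related work and contains all proofs.

## 2. Tangent lower bounds and their relative error

Let $\sigma(r)=(1+e^{-r})^{-1}$. For responses $y_i\in\{0,1\}$ and predictors $x_i\in\mathbb R^p$, the rows of a matrix $X$, the logistic log-likelihood is
$$\ell(\beta)=\sum_{i=1}^n\big[(y_i-\tfrac12)x_i^\top\beta+h(x_i^\top\beta)\big],\qquad h(r)=-\frac{|r|}2-\log(1+e^{-|r|}).$$
The function $h$ is even and analytic, and we write $\kappa=-h''=\sigma'$. A *tangent minorizer* is a family of functions $\underline h(\cdot\mid\zeta)\le h$, $\zeta\in\mathbb R$, each having the same value and derivative as $h$ at $\zeta$. Replacing each $h(x_i^\top\beta)$ by $\underline h(x_i^\top\beta\mid x_i^\top\tilde\beta)$ gives a bound $\underline\ell(\beta\mid\tilde\beta)\le\ell(\beta)$.

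Square brackets after $h$ denote divided differences. For $0\le a\le b$, the parabola that interpolates $h$ at $a,b,b$ is
$$Q_{a,b}(r)=h(b)+h'(b)(r-b)+h[a,b,b]\,(r-b)^2 .$$
Here $h[a,b,b]=\{h(a)-h(b)-h'(b)(a-b)\}/(a-b)^2$, and $h[b,b,b]=h''(b)/2$. In this notation the PQ bound is
$$\underline h_{\rm PQ}(r\mid\zeta)=Q_{0,|\zeta|}(|r|)=h(0)-\nu(\zeta)|r|-w(\zeta)r^2/2,$$
with $\nu\ge0$ and $w>0$. Proposition 3 and Lemma 4 of Anceschi et al. (2024) state that it is the pointwise greatest tangent minorizer in the span of $1,r,r^2,|r|$.

To compare bounds from different classes, we measure their error against the squared Hellinger distance between Bernoulli laws,
$$H(r,\zeta)=\big(\sqrt{\sigma(r)}-\sqrt{\sigma(\zeta)}\big)^2+\big(\sqrt{\sigma(-r)}-\sqrt{\sigma(-\zeta)}\big)^2 .$$
The *relative error* of a tangent minorizer is the smallest $\varepsilon\in[0,\infty]$ such that
$$h(r)-\underline h(r\mid\zeta)\le\varepsilon\,H(r,\zeta)\qquad\text{for all } r\ne\zeta. \tag{1}$$
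Since $H\le2$, condition (1) controls the uniform error. It also forces the error to vanish quadratically at $\zeta$, on the scale of the local curvature. The relative error of PQ is infinite.

## 3. Exponential-augmented lower bounds

For $k\ge0$, define
$$\mathcal V_k=\operatorname{span}\{1,\ r,\ r^2,\ |r|,\ e^{-|r|},\dots,e^{-k|r|}\},\qquad \mathcal M_k=\{g\in\mathcal V_k:\ g\le h\}.$$
Every member of $\mathcal V_k$ has a closed-form Gaussian expectation, because for $R\sim \mathrm N(a,s^2)$
$$\mathbb E\,e^{-j|R|}=e^{j^2s^2/2}\big[e^{-ja}\Phi(a/s-js)+e^{ja}\Phi(-a/s-js)\big].$$

### 3.1 Optimality properties

The best members of $\mathcal M_k$ are determined by where they touch $h$ on $[0,\infty]$. At finite points, the order of a zero has its usual meaning, with right derivatives at $0$. For $r>0$, both $h$ and the members of $\mathcal V_k$ have expansions in the ordered list
$$r^2,\ r,\ 1,\ e^{-r},\ e^{-2r},\ \dots$$
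The *order at $\infty$* of such an expansion is the number of its leading coefficients that vanish.

We say that $g$ *meets* $h$ on a multiset $N\subset[0,\infty]$ if $h-g$ vanishes at each point of $N$ to at least its multiplicity. A *contact set* is a multiset of $k+3$ points of $[0,\infty]$ in which every point other than $0$ has even multiplicity.

**Theorem 1.** *Let $k\ge0$.*

*(a) For every contact set $N$, there is a unique even $\underline h_N\in\mathcal V_k$ that meets $h$ on $N$. It satisfies $\underline h_N\le h$.*

*(b) Suppose $0\in N$, and let $N'$ be $N$ with one copy of $0$ deleted. If $g\in\mathcal M_k$ meets $h$ on $N'$, then $g\le\underline h_N$ on $\mathbb R$.*

*(c) Every $g\in\mathcal M_k$ lies below some $\underline h_N$, and no $\underline h_N$ lies below another member of $\mathcal M_k$.*

For $k=0$ and $N=\{0,\zeta,\zeta\}$, parts (a) and (b) are the theorem of Anceschi et al. (2024), with negative $\zeta$ covered by reflection. For $k=2s-2$, they give a greatest minorizer tangent at any $s$ prescribed positive points. For odd $k$ and $N=\{\infty,\dots,\infty\}$, one recovers the bound of Komodromos et al. (2024).

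**Corollary 2.** *If $k\ge1$, then for every $\zeta$ infinitely many undominated members of $\mathcal M_k$ are tangent at $\zeta$. In particular, none is the greatest.*

The remaining contact points must therefore be chosen. The next section does so with optimal order of accuracy.

## 4. Two novel lower bounds

### 4.1 The Chebyshev–Hermite (CH) bound

Fix $m\ge1$ and let $T_m$ be the Chebyshev polynomial, $T_m(\cos t)=\cos mt$. Put $v=e^{-|\zeta|}$ and
$$W(u)=(u-v)(1-u)\,T_m(2u-1).$$
Let $P_\zeta$ be the polynomial of degree at most $2m+3$ that interpolates $\log(1+u)$ at the zeros of $W^2$, counted with multiplicity. These zeros are $v$, $1$ and $\cos^2\{(2j-1)\pi/(4m)\}$, $j=1,\dots,m$, each taken twice. Define
$$\underline h_{\rm CH}(r\mid\zeta)=-|r|/2-P_\zeta(e^{-|r|}).$$
Newton's interpolation formula gives the coefficients, so no optimization is required. This is the bound $\underline h_N$ with $k=2m+3$, where $N$ consists of $\infty$ twice and the images of the above zeros under $u\mapsto-\log u$. Set
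$$\rho=3+2\sqrt2,\qquad \varepsilon_m=\rho^{-2m}/m .$$

**Theorem 3.** *(a) The CH bound is a tangent minorizer, and is concave in $r$.*

*(b) For all $r,\zeta\in\mathbb R$,*
$$h(r)-\underline h_{\rm CH}(r\mid\zeta)\le17\,\varepsilon_m\,\big[h(r)-\underline h_{\rm PQ}(r\mid\zeta)\big], \tag{2}$$
$$h(r)-\underline h_{\rm CH}(r\mid\zeta)\le\varepsilon_m\big[\sigma(|r|)-\sigma(|\zeta|)\big]^2\le\varepsilon_mH(r,\zeta). \tag{3}$$

*(c) Every $g\in\mathcal M_k$ has $\sup(h-g)\ge\pi\rho^{-k-1}/(k+1)$. Consequently, the smallest relative error of a tangent minorizer in $\mathcal V_k$ has exact order $\rho^{-k}/k$ as $k\to\infty$.*

The factor $17\varepsilon_m$ is below $0.51$, $0.008$ and $0.0002$ for $m=1,2,3$. Thus CH is strictly above PQ wherever PQ is not exact. The experiments of Komodromos et al. (2024) use $23$ exponentials, for which their bound has error above $0.02$ at $r=0$. With the same exponentials, (3) gives an error below $2\times10^{-17}$ everywhere.

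### 4.2 The graded quadratic (GQ) bound

The CH bound is suited to VB, but maximizing it is not a generalized lasso problem. Our second bound keeps that feature of PQ. Fix $\varepsilon\in(0,1/2]$, put $\gamma=\varepsilon/2$, and define two sequences by $d_1=c_1=\gamma$ and
$$d_{j+1}=d_j+\big(\gamma\min\{d_j^2,1\}\big)^{1/3},\qquad c_{j+1}=c_j+\big(\gamma\max\{c_j^2,c_j^4\}\big)^{1/3}.$$
Let $J$ be the first index with $c_J\ge1/\gamma$.

The bound is even in $r$ and in $\zeta$, so take both nonnegative. Cut $[0,\infty)$ into cells at $\zeta$, at the points $\max\{\zeta-d_j,0\}$, and at $\zeta+c_1,\dots,\zeta+c_J$. With $G=h-Q_{\zeta,\zeta}$, set
$$\underline h_{\rm GQ}(r\mid\zeta)=\begin{cases}Q_{\zeta,\zeta}(r)+\big(G(b)+\tfrac12G'(b)(r-b)\big)_+^2\big/G(b)&\text{on }[\zeta,b],\ b=\zeta+\gamma,\\[2pt] h(a)-(r-a)/2&\text{on }[a,\infty),\ a=\zeta+c_J,\\[2pt] Q_{a,b}(r)&\text{on every other cell }[a,b].\end{cases}$$

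**Theorem 4.** *(a) The GQ bound is a tangent minorizer, is concave in $r$, and satisfies $h\ge\underline h_{\rm GQ}\ge\underline h_{\rm PQ}$.*

*(b) Its relative error is at most $\varepsilon$, and it has at most $(60+4|\zeta|)\,\varepsilon^{-1/3}$ quadratic pieces.*

*(c) For any $\varepsilon>0$ and $\zeta\in\mathbb R$, a piece-wise quadratic $g$ with $0\le h-g\le\varepsilon H(\cdot,\zeta)$ has at least $(1+|\zeta|)\,\varepsilon^{-1/3}/73$ pieces.*

The number of pieces is therefore optimal in both $\varepsilon$ and $\zeta$, up to an absolute constant. Part (c) also shows that every tangent minorizer with a bounded number of quadratic pieces has infinite relative error.

### 4.3 Connection with generalized lasso

Fix $\zeta$ and let $t_j$ be the breakpoints of GQ. Let $2\nu_j\ge0$ be the drop in slope at $t_j$. On the $j$th bounded piece, let $-w_j\le0$ be the second derivative, $\bar t_j$ the midpoint and $l_j$ the half-length. Then
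$$-\underline h_{\rm GQ}(r\mid\zeta)=\text{const}+\sum_j\nu_j|r-t_j|+\sum_jw_j\min_{z_j\in\mathbb R}\big\{\tfrac12(r-\bar t_j-z_j)^2+l_j|z_j|\big\}.$$
Indeed, each minimum is a Huber function (see, e.g., She and Owen, 2011), and the two sides are even with the same distributional second derivative. Maximizing $\underline\ell_{\rm GQ}$ is thus a weighted least squares problem in $(\beta,z)$ with $L_1$ penalties on affine functions, that is, a generalized lasso with offsets. Being piece-wise quadratic, GQ also has closed-form Gaussian expectations.

## 5. Applicability of the novel bounds

The two theorems in this section use only (1). They apply to CH with $\varepsilon=\varepsilon_m$, and to GQ with its chosen $\varepsilon$.

### 5.1 Penalized maximum likelihood estimation

Let $F=\ell-\mathrm{pen}$, where $\mathrm{pen}:\mathbb R^p\to\mathbb R$ is any convex penalty, and suppose that $F$ has a maximizer $\beta^*$. An MM step from $\beta^{(t)}$ moves to a maximizer $\beta^{(t+1)}$ of $\underline\ell(\cdot\mid\beta^{(t)})-\mathrm{pen}$.

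**Theorem 5.** *Under (1), every MM step satisfies*
$$F(\beta^*)-F(\beta^{(t+1)})\le\varepsilon\,\big[F(\beta^*)-F(\beta^{(t)})\big].$$

The rate does not depend on the design, the responses, the penalty or the starting point.

### 5.2 Variational Bayes approximation

Take a prior $\mathrm N(0,\Omega_0)$ and approximations $q_\theta=\mathrm N(\mu,LL^\top)$, where $\theta=(\mu,L)$ and $L$ is lower triangular with positive diagonal. With $Z\sim\mathrm N(0,I_p)$, the evidence lower bound is
$$\mathcal E(\theta)=\mathbb E\,\ell(\mu+LZ)-\mathrm{KL}\big[q_\theta\,\|\,\mathrm N(0,\Omega_0)\big].$$
Let $\mathcal E(\theta\mid\boldsymbol\zeta)$ be the same expression with the $i$th copy of $h$ replaced by $\underline h(\cdot\mid\zeta_i)$. If $\theta^*$ maximizes $\mathcal E$, then
$$\Delta(\theta)=\mathcal E(\theta^*)-\mathcal E(\theta)$$
is the divergence from $q_\theta$ to the posterior, less the smallest divergence attained by any Gaussian.

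**Theorem 6.** *Assume (1).*

*(a) If $(\hat\theta,\hat{\boldsymbol\zeta})$ maximizes $\mathcal E(\theta\mid\boldsymbol\zeta)$, then $\Delta(\hat\theta)\le\varepsilon p$.*

*(b) If $\theta^{(t+1)}$ maximizes $\mathcal E(\cdot\mid X\mu^{(t)})$, then $\Delta(\theta^{(t+1)})\le6\varepsilon\,\Delta(\theta^{(t)})+3\varepsilon p$.*

For CH and GQ, each step in (b) maximizes a concave closed-form function. An excess divergence $\eta$ can thus be reached with $O(\log(p/\eta))$ exponentials, whatever the sample size.

### 5.3 Comparison with PQ

Neither guarantee holds for PQ, even with one parameter.

**Proposition 7.** *Consider the intercept-only model under the PQ bound.*

*(a) For every $c<1$, there are data and a starting point for which an unpenalized MM step leaves more than a fraction $c$ of the optimality gap.*

*(b) For every $C$, there are data for which, under the prior $\mathrm N(0,1)$, any maximizer of $\mathcal E(\theta\mid\boldsymbol\zeta)$ has $\Delta(\hat\theta)>C$.*

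These comparisons concern accuracy and iteration counts. A step with CH or GQ involves more terms than a step with PQ, and we make no claim about running times.

---

# Supplementary Material

## A. Previously proposed bounds and classical tools

Marlin et al. (2011) fit a fixed piece-wise quadratic minorizer by numerical minimax optimization. They bound the resulting loss by the uniform error times the number of binary observations. In Theorem 6, the relative error is multiplied by $p$ instead.

The exponentials $e^{-j|r|}$ and their Gaussian expectations are taken from Komodromos et al. (2024), who replace $\log(1+u)$ by its Taylor polynomial of odd degree $k$. That bound is undominated by Theorem 1, but its error at $r=0$ is $\int_0^1t^k(1+t)^{-1}dt\ge1/(2k+2)$. Holmes et al. (2026) use Chebyshev interpolation of $\log(1+u)$ on part of the range to compute logit-normal moments. Li (2026) studies minimax normal-scale mixtures for the logistic-normal integral. These last two works provide approximations rather than tangent minorizers.

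The zero-counting method behind Theorem 1 belongs to the theory of Chebyshev systems (Karlin and Studden, 1966). What makes it applicable here is the sign identity (5) below. One-sided approximation by interpolation at double nodes is classical (Bojanic and DeVore, 1966), and the constant $\rho$ is familiar from the acceleration of alternating series (Cohen et al., 2000). The parabolas $Q_{a,b}$ apply the PQ construction to a general interval. Finally, the proofs of Theorems 5 and 6 follow the pattern of surrogate and relative-smoothness analyses (Mairal, 2013; Lu et al., 2018).

## B. Technical lemmas and proofs

### B.1 Technical lemmas

Zeros are counted with multiplicity, and $\partial=d/dr$. Since $\kappa(r)=e^{-r}/(1+e^{-r})^2$, for $0\le a\le r$ we have
$$h'''(r)=\kappa(r)\tanh(r/2),\qquad \tfrac14e^{-r}\le\kappa(r)\le e^{-r},\qquad \kappa(r)\le\kappa(a)\le e^{r-a}\kappa(r). \tag{4}$$

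**Lemma B.1.** *Let $\mathcal L$ be a product of $s\ge1$ factors $\partial+\lambda$ with real $\lambda$, and let $f$ be smooth on $[0,\infty)$.*

*(i) If $f$ has $s+1$ zeros, then $\mathcal Lf$ has a zero. It can be taken positive if one of the zeros of $f$ is positive.*

*(ii) Suppose $f$ has $s$ zeros, the largest being $z$. If $\mathcal Lf\equiv0$, then $f\equiv0$. If $\mathcal Lf>0$ on $(0,\infty)$, then $f>0$ on $(z,\infty)$.*

*Proof.* Put $f_1=(\partial+\lambda)f=e^{-\lambda r}(e^{\lambda r}f)'$. By Rolle's theorem, $t\ge2$ zeros of $f$ give $t-1$ zeros of $f_1$ in their convex hull, including a positive one if $f$ had one. Iterating proves (i). For (ii), induction on $s$ gives $f_1\equiv0$ in the first case and $f_1>0$ on $(z,\infty)$ in the second. Now integrate $(e^{\lambda r}f)'$ from $z$. ∎

Let $K=k+3$, and let $\mathcal U$ be the $K$-dimensional space of restrictions of $\mathcal V_k$ to $[0,\infty)$. Each member of $\mathcal U$ has a unique even extension in $\mathcal V_k$.

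**Lemma B.2.** *Let $g\in\mathcal U$ and $E=h-g$.*

*(i) A nonzero $f\in\mathcal U$ has at most $K-1$ zeros in $[0,\infty]$.*

*(ii) $E$ has at most $K$ zeros in $[0,\infty]$, unless all its zeros are at $0$.*

*(iii) Suppose $E$ has at least $K$ zeros, and those in $(0,\infty)$ have even order. Then $(-1)^jE\ge0$, where $j$ is the order of $E$ at $\infty$.*

*Proof.* For $j\in\{0,1\}$, let $\mathcal L_j=\partial^{3-j}(\partial+1)\cdots(\partial+k)$. It has $K-j$ factors, and annihilates the members of $\mathcal U$ whose order at $\infty$ is at least $j$.

For (i), let $j$ be the order of $f$ at $\infty$. If $j\le1$, Lemma B.1(ii) allows at most $K-j-1$ finite zeros. If $j\ge2$, then $f$ is a polynomial of degree at most $k$ in $u=e^{-r}$, with a zero of order $j-2$ at $u=0$. It again has at most $k-(j-2)=K-j-1$ other zeros.

For (ii) and (iii), let $j$ be the order of $E$ at $\infty$.

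*Case $j\le1$.* Put $\tau(r)=\sigma(-r)$. Then $\partial(h+r/2)=\tau$ and $\partial\tau=-\tau(1-\tau)$, so $(\partial+i)\tau^i=i\tau^{i+1}$. Hence
$$\partial(\partial+1)\cdots(\partial+k)(h+r/2)=k!\,\tau^{k+1}.$$
Differentiating once and twice gives
$$\mathcal L_1h=-(k+1)!\,\tau^{k+1}(1-\tau),\qquad \mathcal L_0h=(k+1)!\,\tau^{k+1}(1-\tau)\big[k+1-(k+2)\tau\big]. \tag{5}$$
The first function is negative on $[0,\infty)$. The second is positive on $(0,\infty)$, where $\tau<1/2$. As $\mathcal L_jE=\mathcal L_jh$, Lemma B.1(i) gives (ii). Under the hypotheses of (iii), $E$ does not change sign, and Lemma B.1(ii) identifies the sign as $(-1)^j$.

*Case $j\ge2$.* Now $E=P(u)-\log(1+u)$ with $\deg P\le k$, and this function has a zero of order $j-2$ at $u=0$. Its $(k+1)$th derivative in $u$ never vanishes. It therefore has at most $k+1$ zeros in $[0,1]$, which is (ii).

Suppose there are exactly $k+1$, and let $\omega$ be a polynomial of degree $k+1$ with these zeros. The error in interpolating $u\mapsto1/(s+u)$ at them is $\omega(u)/\{\omega(-s)(s+u)\}$. Since $\log(1+u)=\int_1^\infty\{1/s-1/(s+u)\}\,ds$, we obtain
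$$P(u)-\log(1+u)=\int_1^\infty\frac{\omega(u)}{\omega(-s)}\,\frac{ds}{s+u}. \tag{6}$$
In the ratio $\omega(u)/\omega(-s)$, zeros in $(0,1)$ contribute squares. Each zero at $1$ contributes $(1-u)/(1+s)\ge0$, and the zero at $0$ contributes $(-u/s)^{j-2}$. This proves (iii). ∎

Define $B(a,b)=h(b)+h'(b)(a-b)-h(a)$.

**Lemma B.3.** *For all real $a,b$,*
$$[\sigma(a)-\sigma(b)]^2\le H(a,b)\le B(a,b),\qquad H(|a|,|b|)\le H(a,b).$$
*For $a,x\ge0$,*
$$\kappa(a)\Big(\frac{x}{2+x}\Big)^2\le\kappa(a)\,(1-e^{-x/2})^2\le H(a,a+x)\le2e^{-a}. \tag{7}$$

*Proof.* The quantity $B(a,b)$ is the Kullback–Leibler divergence from $\mathrm{Bern}(\sigma(b))$ to $\mathrm{Bern}(\sigma(a))$. So $H\le B$ follows from $\log t\le2(\sqrt t-1)$.

Write $\sqrt{\sigma(r)}=\sin\alpha(r)$ with $\alpha\in(0,\pi/2)$, and let $\varphi=\alpha(b)-\alpha(a)$. Then $H(a,b)=2(1-\cos\varphi)$, so
$$\sin^2\varphi\le H(a,b)\le2\sin^2\varphi .$$
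The first inequality of the lemma follows from $\sigma(b)-\sigma(a)=\sin\{\alpha(a)+\alpha(b)\}\sin\varphi$. Since $\alpha-\pi/4$ is odd and increasing, taking absolute values of $a$ and $b$ does not increase $|\varphi|$.

Finally, for $b=a+x$ we have $\sin^2\varphi=\sigma(b)\sigma(-a)(1-e^{-x/2})^2$. Together with $\kappa(a)\le\sigma(b)\sigma(-a)\le e^{-a}$ and $e^{x/2}\ge1+x/2$, this gives (7). ∎

**Lemma B.4.** *For $r,\zeta\ge0$,*
$$h(r)-\underline h_{\rm PQ}(r\mid\zeta)\ge\tfrac13\tanh^2(r/2)\,[\sigma(r)-\sigma(\zeta)]^2 .$$

*Proof.* The left side is $r(r-\zeta)^2h[0,\zeta,\zeta,r]$. With $z_b=br+(1-b)\zeta$, the Hermite–Genocchi formula gives
$$h[0,\zeta,\zeta,r]=\int_0^1\!\!\int_0^1s^2(1-b)\,h'''(sz_b)\,ds\,db .$$
By (4) and the concavity of $\tanh$ on $[0,\infty)$, we have $h'''(sz_b)\ge sb\,\kappa(z_b)\tanh(r/2)$. Therefore
$$h[0,\zeta,\zeta,r]\ge\tfrac1{16}\tanh(r/2)\int_0^1b(1-b)f(b)\,db,\qquad f(b)=4\kappa(z_b).$$

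The function $f$ is monotone with values in $[0,1]$. Each level set $\{f>t\}$ is thus an interval, of length $x(t)$, with an endpoint at $0$ or $1$. The integral of $b(1-b)$ over it is $x^2/2-x^3/3\ge x^2/6$. Integrating over $t$ and using Jensen's inequality,
$$\int_0^1b(1-b)f(b)\,db\ge\tfrac16\Big(\int_0^1f\Big)^2 .$$
Now use $(r-\zeta)\int_0^1f=4[\sigma(r)-\sigma(\zeta)]$ and $r\ge2\tanh(r/2)$. ∎

### B.2 Proofs

**Proof of Theorem 1.** (a) Meeting $h$ on $N$ imposes $K$ linear conditions on $\mathcal U$. They have a unique solution by Lemma B.2(i). By Lemma B.2(ii), the zeros of $h-\underline h_N$ are either exactly $N$ or all at $0$. In both cases Lemma B.2(iii) applies with $j$ even.

(b) Let $E=h-g$, and let $b$ be the coefficient of $r$ in $g$. For $r>0$,
$$0\le E(-r)=E(r)+2br .$$
The multiset $N'$ contains a point of $(0,\infty)$, or $\infty$ twice, or $0$ twice. In each case $\inf_{r>0}E(r)/r=0$, so $b\ge0$. Thus $g(-r)\le g(r)$ for $r>0$, and it suffices to work on $[0,\infty)$.

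The function $f=\underline h_N-g\in\mathcal U$ vanishes on the $K-1$ points of $N'$. If $f\not\equiv0$, these are all its zeros, so it does not change sign. Let $a$ be the multiplicity of $0$ in $N'$. Then $f(r)\sim cr^a$ as $r\downarrow0$, with $c\ne0$. Since $h-\underline h_N=O(r^{a+1})$, we have $c=\lim_{r\downarrow0}E(r)/r^a\ge0$. Hence $f\ge0$.

(c) Replacing the term $br$ by $|b||r|$ turns $g$ into $\max\{g(r),g(-r)\}\in\mathcal M_k$. We may therefore assume that $g$ is even. The set $\{f\in\mathcal U:g\le f\le h\}$ is compact. Let $g^*$ maximize $\int_0^1f$ over it, and let $N$ be the multiset of zeros of $E=h-g^*$ in $[0,\infty]$. The zeros in $(0,\infty)$ have even order because $E\ge0$.

Suppose $|N|\le K-1$. Add copies of $0$ to reach $K-1$ points, and take a nonzero $f\in\mathcal U$ vanishing on them. By Lemma B.2(i) it has no further zeros, so we may take $f\ge0$. Comparing orders at the zeros of $E$ and at $\infty$ shows that $f/E$ is bounded. Then $g^*+\eta f\le h$ for small $\eta>0$, contradicting the choice of $g^*$.

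Thus $|N|\ge K$. If all the zeros are at $0$, keep $K$ of them. Otherwise $|N|=K$ by Lemma B.2(ii), and the order at $\infty$ is even by Lemma B.2(iii). In both cases we obtain a contact set with $\underline h_N=g^*\ge g$.

Finally, suppose $\underline h_N\le g\le h$ with $g\in\mathcal V_k$. Then $0\le g-\underline h_N\le h-\underline h_N$, so $g-\underline h_N$ has $K$ zeros in $[0,\infty]$ and vanishes there. The same argument applies to $g(-r)$. ∎

**Proof of Corollary 2.** If $k\ge1$, infinitely many contact sets contain $|\zeta|$ twice. They give distinct bounds by Lemma B.2(ii), and each is undominated by Theorem 1(c). ∎

**Proof of Theorem 3.** Take $r,\zeta\ge0$, and put $u=e^{-r}$ and $E=h-\underline h_{\rm CH}$. By (6) with $\omega=W^2$,
$$E=W(u)^2A(u),\qquad A(u)=\int_1^\infty\frac{ds}{(s+u)(s+v)^2(s+1)^2\,T_m(2s+1)^2}. \tag{8}$$

(a) By (8), $E$ is nonnegative, with double zeros at $r=\zeta$ and $r=0$. So CH is a tangent minorizer, and it is differentiable at $0$. Let primes on $E$, $W$ and $A$ denote derivatives in $u$. Then
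$$\partial^2\underline h_{\rm CH}=-u\big[(1+u)^{-2}+E'+uE''\big],$$
and concavity follows if $(1+u)^2(E'+uE'')>-1$.

From (8),
$$-\frac A{1+u}\le A'\le0\le A'',\qquad (1+u)A\le\frac1{4T_m(3)^2}.$$
In particular $0\le A+2uA'\le A$. Hence
$$\begin{aligned}E'+uE''&=2WW'(A+2uA')+W^2(A'+uA'')+2uA(W'^2+WW'')\\&\ge-A|W|\big(2|W'|+|W|+2u|W''|\big).\end{aligned}$$
On $[-1,1]$ we have the standard bounds $|T_m|\le1$, $|T_m'|\le m^2$ and $|T_m''|\le m^2(m^2-1)/3$. They give
$$|W|\le1-u,\qquad |W'|\le2+2m^2,\qquad |W''|\le2+8m^2+\tfrac43m^2(m^2-1).$$
Also $2u(1-u^2)\le1$. Moreover $T_m(3)\ge3m^2$, since $T_1(3)=3$ and $T_{m+1}(3)\ge5T_m(3)$. Therefore
$$(1+u)^2(E'+uE'')\ge-\frac{2|W'|+1+|W''|}{4T_m(3)^2}\ge-\frac{19m^4}{36m^4}>-1 .$$

(b) Put $D=[\sigma(r)-\sigma(\zeta)]^2=(u-v)^2/\{(1+u)^2(1+v)^2\}$. Since $(1+v)/(s+v)\le2/(s+1)$, (8) yields
$$E\le D\int_1^\infty\frac{(1-u^2)^2}{s+u}\cdot\frac{4\,ds}{(s+1)^4\,T_m(2s+1)^2}. \tag{9}$$
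The substitution $2s+1=\cosh t$ gives
$$\int_1^\infty\frac{ds}{\sqrt{s(s+1)}\;T_m(2s+1)^2}=\int_{\log\rho}^\infty\frac{dt}{\cosh^2mt}\le2\varepsilon_m. \tag{10}$$

First bound $(1-u^2)^2/(s+u)$ by $1/s$. For $s\ge1$ we have $4\sqrt{s(s+1)}/\{s(s+1)^4\}\le1/2$. So (9) and (10) give $E\le\varepsilon_mD$. With Lemma B.3, this is (3).

Next, since $\tanh(r/2)=(1-u)/(1+u)$,
$$\frac{(1-u^2)^2}{s+u}=\tanh^2(r/2)\,\frac{(1+u)^4}{s+u}\le\frac{16\tanh^2(r/2)}{s+1}.$$
For $s\ge1$ we have $64\sqrt{s(s+1)}/(s+1)^5\le2\sqrt2$. So $E\le4\sqrt2\,\varepsilon_mD\tanh^2(r/2)$. Lemma B.4 now gives (2), because $12\sqrt2<17$.

(c) Suppose $\eta=\sup(h-g)$ is finite. Then on $[0,\infty)$ we have $h-g=P(u)-\log(1+u)\in[0,\eta]$, with $\deg P\le k$. For $u=(1+\cos t)/2$ we have $1+u=(\rho/4)|1+e^{it}/\rho|^2$, so
$$\log(1+u)=\log(\rho/4)+2\sum_{j\ge1}\frac{(-1)^{j-1}}{j\rho^{j}}\cos jt .$$
By orthogonality,
$$\frac{\pi\rho^{-k-1}}{k+1}=\Big|\int_0^\pi\Big(P(u)-\log(1+u)-\frac\eta2\Big)\cos\{(k+1)t\}\,dt\Big|\le\eta .$$
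Since $H\le2$, the relative error of a tangent minorizer in $\mathcal V_k$ is at least half the left side. Conversely, for $k\ge5$, CH with $m=\lfloor(k-3)/2\rfloor$ belongs to $\mathcal V_k$ and has relative error at most $\varepsilon_m=O(\rho^{-k}/k)$. ∎

**Proof of Theorem 4.** Take $r,\zeta\ge0$, and write $g=\underline h_{\rm GQ}(\cdot\mid\zeta)$ and $Q=Q_{\zeta,\zeta}$. The recursions give $d_{j+1}\le2d_j$ for all $j$, and $c_{j+1}\le2c_j$ for $j<J$.

On a cell $[a,b]$ we have $h(r)-Q_{a,b}(r)=(r-a)(b-r)^2h[a,b,b,r]$. Hence, by (4),
$$0\le h(r)-Q_{a,b}(r)\le\tfrac16\kappa(a)(r-a)(b-r)^2\le\tfrac2{81}\kappa(a)(b-a)^3. \tag{11}$$

We also need two properties of $G=h-Q$ on $[\zeta,\infty)$. First, $2GG''-G'^2$ vanishes at $\zeta$ and has derivative $2Gh'''\ge0$. Thus $G'^2\le2GG''$, and $\sqrt G$ is convex. Comparing $\sqrt G$ with its tangent line at $b>\zeta$ gives
$$0\le S_b(r):=\big(G(b)+\tfrac12G'(b)(r-b)\big)_+^2\big/G(b)\le G(r). \tag{12}$$
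Second, $h'''(z)/z$ decreases on $(0,\infty)$ by (4). Therefore
$$\frac{G(\zeta+x)}{x^4}=\frac12\int_0^1(1-t)^2\,\frac{h'''(\zeta+tx)}{\zeta+tx}\Big(\frac\zeta x+t\Big)dt$$
decreases in $x>0$. Taking the logarithmic derivative,
$$G'(b)\le4G(b)/(b-\zeta). \tag{13}$$

*(a) Minorization and concavity.* By (11), (12) and $h'>-1/2$, we have $g\le h$, with equality at the endpoints of all cells and tangency at $\zeta$. The function $g$ is concave on each cell. For the cell $[\zeta,\zeta+\gamma]$, this holds because $S_b$ is $C^1$ and
$$S_b''\le G'(b)^2/\{2G(b)\}\le G''(b),$$
so that $g''\le h''(b)<0$. At a cell endpoint, $g$ touches $h$ from below, so its left derivative is at least its right derivative. This includes the origin. Hence $g$ is concave on $\mathbb R$.

*Domination on $[0,\zeta]$.* Let $r\in[a,b]\subset[0,\zeta]$. The function $x\mapsto h[a,x]$ is convex on $[a,\infty)$, since its second derivative is $2h[a,x,x,x]\ge0$. If $\lambda_b$ is its tangent line at $b$, then $Q_{a,b}(r)=h(a)+(r-a)\lambda_b(r)$. As $r\le b\le\zeta$, convexity gives $\lambda_b(r)\ge\lambda_\zeta(r)$. Also $h[a,\zeta,\zeta]$ increases with $a$. Hence
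$$Q_{a,b}(r)\ge Q_{a,\zeta}(r)\ge Q_{0,\zeta}(r).$$

*Domination on $[\zeta,\infty)$.* Since $Q\ge Q_{0,\zeta}$, it suffices to show $g\ge Q$. On the first cell this is (12).

On a later bounded cell $[a,b]$, we have $b-a\le(b-\zeta)/2$. Then (13) gives $G(b)+\frac12G'(b)(a-b)\ge0$. So $Q+S_b$ is a single parabola on $[a,b]$, tangent to $h$ at $b$ and not above $h$ at $a$. It follows that $Q_{a,b}\ge Q+S_b\ge Q$ there.

On the unbounded cell, $g$ starts above $Q$ and has slope $-1/2$. There
$$Q'(r)=-\tfrac12+\sigma(-\zeta)\big[1-\sigma(\zeta)(r-\zeta)\big]\le-\tfrac12,$$
because $r-\zeta\ge c_J\ge4$. This completes (a).

*(b) Relative error.* Put $x=|r-\zeta|>0$ and $R=(h(r)-g(r))/H(r,\zeta)$. We use (4), (7), (11) and $\gamma\le1/4$ in five cases.

1. On the first cell to the left of $\zeta$, the error is at most $e^\gamma\kappa(r)\gamma x^2/6$. So $R\le\gamma e^\gamma(2+\gamma)^2/6\le2\gamma$.

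2. A cell with right endpoint $\zeta-d_j$ has length at most $1$, and the error on it is at most $(2e/81)\kappa(r)\gamma\min\{d_j^2,1\}$. Since $H\ge\kappa(r)\min\{d_j^2,1\}/9$, we get $R\le2e\gamma/9\le\gamma$.

3. On $[\zeta,\zeta+\gamma]$, the error is at most $G(r)\le\kappa(\zeta)x^3/6$. So $R\le\gamma(2+\gamma)^2/6\le\gamma$.

4. On a bounded cell with left endpoint $a=\zeta+c_j$, we have $\kappa(a)\le e^{-a}\le4\kappa(\zeta)e^{-c_j}$. Also $e^{c/2}-1\ge c/2+c^2/8+c^3/48\ge\max\{c,c^2\}/4$ for $c>0$. Hence
$$R\le\frac{8\gamma}{81}\,\frac{\max\{c_j^2,c_j^4\}}{(e^{c_j/2}-1)^2}\le\frac{128}{81}\gamma\le2\gamma .$$

5. On the unbounded cell $[a,\infty)$, the error is at most $\log(1+e^{-a})\le4\kappa(\zeta)e^{-c_J}$. So $R\le4/(e^{c_J/2}-1)^2\le64\gamma^4\le\gamma$.

Thus $R\le2\gamma=\varepsilon$. Lemma B.3 extends this to arguments of either sign.

*Number of pieces.* Let $\delta(x)=(\gamma\min\{x^2,1\})^{1/3}$. On $[d_j,d_{j+1}]$ we have $\delta\le2^{2/3}\delta(d_j)$, so this interval contributes at least $2^{-2/3}$ to $\int dx/\delta$. Since $\int_0^\zeta dx/\delta\le(3+\zeta)\gamma^{-1/3}$, there are at most $2+2(3+\zeta)\varepsilon^{-1/3}$ cells in $[0,\zeta]$.

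In the same way,
$$J-1\le2^{4/3}\int_0^\infty\big(\gamma\max\{x^2,x^4\}\big)^{-1/3}dx=6\cdot2^{5/3}\varepsilon^{-1/3}\le20\,\varepsilon^{-1/3}.$$
The first and last cells of $[\zeta,\infty)$ add at most three pieces. As $5\le4\varepsilon^{-1/3}$, each half-line has at most $(30+2\zeta)\varepsilon^{-1/3}$ pieces.

*(c)* Now let $g$ be as in (c), and put $E=h-g$. By reflection we may take $\zeta\ge0$. On $I=[1,\zeta+2]$, (4) and (7) give
$$h'''(r)\ge e^{-r}/9,\qquad 0\le E(r)\le2e^2\varepsilon\,e^{-r}.$$
Suppose $g$ is a single quadratic on $[a,a+3t]\subset I$. The third differences of $E$ and $h$ then agree, so
$$\begin{aligned}\frac{e^{-a}(1-e^{-t})^3}9&\le\int_{[0,t]^3}h'''(a+s_1+s_2+s_3)\,ds\\&=E(a+3t)-3E(a+2t)+3E(a+t)-E(a)\le8e^2\varepsilon\,e^{-a-t}.\end{aligned}$$
Since $e^{t/3}(1-e^{-t})\ge e^{t/3}-1\ge t/3$, this gives $3t\le9(72e^2\varepsilon)^{1/3}\le73\,\varepsilon^{1/3}$. The claim follows because $I$ has length $1+\zeta$. ∎

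## C. Guarantees for penalized maximum likelihood estimation

We use the following form of first-order optimality. Let $f_1$ be differentiable and $f_2$ concave on a convex set, and let $z^*$ maximize $f=f_1+f_2$. Differentiating along the segment from $z^*$ to $z$ gives $f_2(z^*)-f_2(z)\ge\nabla f_1(z^*)^\top(z-z^*)$. Hence
$$f(z^*)-f(z)\ge f_1(z^*)+\nabla f_1(z^*)^\top(z-z^*)-f_1(z). \tag{14}$$

**Proof of Theorem 5.** Put $r_i^*=x_i^\top\beta^*$ and $\zeta_i=x_i^\top\beta^{(t)}$. By minorization, the choice of $\beta^{(t+1)}$ and (1),
$$F(\beta^{(t+1)})\ge\underline\ell(\beta^*\mid\beta^{(t)})-\mathrm{pen}(\beta^*)\ge F(\beta^*)-\varepsilon\sum_iH(r_i^*,\zeta_i).$$
By the symmetry of $H$, Lemma B.3, and (14) with $f_1=\ell$,
$$\sum_iH(r_i^*,\zeta_i)\le\sum_iB(\zeta_i,r_i^*)\le F(\beta^*)-F(\beta^{(t)}).\qquad∎$$

**Proof of Proposition 7(a).** Let the proportion of successes be $\sigma(z)$, with $z>0$ and $\sigma(z)$ rational. The maximum likelihood estimate is $z$. For $\beta$ near $z$, the concave PQ surrogate is maximized at $\beta+\{\sigma(z)-\sigma(\beta)\}/w(\beta)$. This map has derivative $1-\kappa(z)/w(z)$ at $z$. Hence the ratio of successive gaps tends to $\{1-\kappa(z)/w(z)\}^2$ as $\beta\to z$.

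As $z\to\infty$, we have $w(z)=-2h[0,z,z]\sim2\log2/z^2$, while $\kappa(z)\le e^{-z}$. So $\kappa(z)/w(z)\to0$. ∎

## D. Guarantees for variational inference

The prior term $-\mathrm{KL}[q_\theta\,\|\,\mathrm N(0,\Omega_0)]$ is strictly concave in $\theta=(\mu,L)$ and has compact superlevel sets. The expected log-likelihood is nonpositive and concave in $\theta$, as is its counterpart for any concave minorizer considered here (cf. Challis and Barber, 2013). Thus $\theta^*$ exists, and so do the iterates in Theorem 6(b) for CH and GQ.

**Proof of Theorem 6.** Put $r_i(\theta)=x_i^\top(\mu+LZ)$, and define the Jensen gap
$$\Gamma(\theta)=\ell(\mu)-\mathbb E\,\ell(\mu+LZ)=\sum_i\mathbb E\,B\big(r_i(\theta),x_i^\top\mu\big).$$
For fixed $\theta$, the function $\psi(s)=\Gamma(\mu,sL)$ is convex and differentiable, with $\psi(0)=0$. For some $c>0$,
$$\mathcal E(\mu,sL)=\text{const}-\psi(s)-cs^2+p\log s. \tag{15}$$

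(a) At $\theta^*$, expression (15) is maximized at $s=1$. So $\Gamma(\theta^*)=\psi(1)\le\psi'(1)=p-2c\le p$. By (1) and Lemma B.3,
$$\mathcal E(\hat\theta)\ge\mathcal E(\hat\theta\mid\hat{\boldsymbol\zeta})\ge\mathcal E(\theta^*\mid X\mu^*)\ge\mathcal E(\theta^*)-\varepsilon\,\Gamma(\theta^*)\ge\mathcal E(\theta^*)-\varepsilon p .$$

(b) Write $\theta=\theta^{(t)}$. Comparing $s=1/2$ with $s=1$ in (15), and using $\psi(1/2)\le\psi(1)/2$, gives $\Delta(\theta)\ge\Gamma(\theta)/2-p\log2$. That is,
$$\Gamma(\theta)\le2\Delta(\theta)+2p\log2 .$$
Next, (14) with $f_1(\theta)=\mathbb E\,\ell(\mu+LZ)$ gives
$$\sum_i\mathbb E\,B\big(r_i(\theta),r_i(\theta^*)\big)\le\Delta(\theta),$$
where the same $Z$ is used in both arguments.

As in (a), $\mathcal E(\theta^{(t+1)})\ge\mathcal E(\theta^*\mid X\mu)$. Since $\sqrt H$ is a metric, (1) and Lemma B.3 yield
$$\begin{aligned}\Delta(\theta^{(t+1)})&\le\varepsilon\sum_i\mathbb E\,H\big(r_i(\theta^*),x_i^\top\mu\big)\\&\le2\varepsilon\sum_i\mathbb E\Big[H\big(r_i(\theta),r_i(\theta^*)\big)+H\big(r_i(\theta),x_i^\top\mu\big)\Big]\\&\le2\varepsilon\big[\Delta(\theta)+\Gamma(\theta)\big]\le6\varepsilon\,\Delta(\theta)+3\varepsilon p.\qquad∎\end{aligned}$$

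**Proof of Proposition 7(b).** Choose $z>0$ with $\sigma(z)$ rational and $\frac12\log\{w(z)/(e\kappa(z))\}>C$. Let $n\to\infty$ through samples whose proportion of successes is $\sigma(z)$, and let $\Pi_n$ be the posterior. By Laplace's method, $\Pi_n$ concentrates at $z$, the maximum of its density is $(1+o(1))\{n\kappa(z)/(2\pi)\}^{1/2}$, and
$$\mathrm{KL}\big[\mathrm N\big(z,1/\{n\kappa(z)\}\big)\,\|\,\Pi_n\big]\to0 .$$

Let $q_n=\mathrm N(\mu_n,s_n^2)$ come from a maximizer of the PQ objective. Suppose that its excess divergence is at most $C$ along a subsequence. Then $\mathrm{KL}[q_n\|\Pi_n]\le C+o(1)$. For every measurable set $S$,
$$q_n(S)\log\{1/\Pi_n(S)\}\le\mathrm{KL}[q_n\|\Pi_n]+\log2 .$$
Hence $q_n$ also concentrates at $z$, so $\mu_n\to z$ and $s_n\to0$.

We have $\underline h_{\rm PQ}(r\mid\zeta)=h(0)+|r|\lambda_{|\zeta|}(|r|)$, where $\lambda_b$ is the tangent line at $b$ of the strictly convex function $h[0,\cdot]$ on $[0,\infty)$. Its expectation is therefore maximized exactly when $|\zeta|$ equals
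$$\zeta_n=\mathbb E_{q_n}\beta^2\big/\mathbb E_{q_n}|\beta|,$$
which is the update of Anceschi et al. (2024). Thus $\zeta_n\to z$.

Stationarity in the standard deviation reads
$$\frac1{s_n}=s_n+nw(\zeta_n)s_n+n\nu(\zeta_n)\,\frac{d}{ds}\mathbb E|\mu_n+sZ|\Big|_{s=s_n}.$$
All terms are nonnegative, so $ns_n^2w(\zeta_n)\le1$. Bounding the posterior density by its maximum,
$$\mathrm{KL}[q_n\|\Pi_n]\ge-\tfrac12\log(2\pi es_n^2)-\tfrac12\log\frac{n\kappa(z)}{2\pi}+o(1)\ge\tfrac12\log\frac{w(z)}{e\kappa(z)}+o(1).$$
This contradicts the choice of $z$. ∎

## References

Anceschi, N., Castiglione, C., Rigon, T., Zanella, G. and Durante, D. (2024). Optimal and computationally tractable lower bounds for logistic log-likelihoods. arXiv:2410.10309.

Böhning, D. and Lindsay, B. (1988). Monotonicity of quadratic-approximation algorithms. *Ann. Inst. Statist. Math.* 40, 641–663.

Bojanic, R. and DeVore, R. (1966). On polynomials of best one sided approximation. *Enseign. Math.* 12, 139–164.

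Challis, E. and Barber, D. (2013). Gaussian Kullback–Leibler approximate inference. *J. Mach. Learn. Res.* 14, 2239–2286.

Cohen, H., Rodriguez Villegas, F. and Zagier, D. (2000). Convergence acceleration of alternating series. *Exp. Math.* 9, 3–12.

De Leeuw, J. and Lange, K. (2009). Sharp quadratic majorization in one dimension. *Comput. Statist. Data Anal.* 53, 2471–2484.

Holmes, J. B., Arps, N. and Reale, M. (2026). Inferential applications of the moments of the logit-normal distribution. arXiv:2606.23998.

Hunter, D. R. and Lange, K. (2004). A tutorial on MM algorithms. *Am. Statist.* 58, 30–37.

Jaakkola, T. and Jordan, M. I. (2000). Bayesian parameter estimation via variational methods. *Statist. Comput.* 10, 25–37.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Komodromos, M., Evangelou, M. and Filippi, S. (2024). Logistic variational Bayes revisited. *Proc. 41st Int. Conf. Mach. Learn.*, PMLR 235, 25087–25104.

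Li, R. (2026). Certified minimax normal-scale mixtures for the logistic-normal integral. arXiv:2611.32270.

Lu, H., Freund, R. M. and Nesterov, Y. (2018). Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.* 28, 333–354.

Mairal, J. (2013). Optimization with first-order surrogate functions. *Proc. 30th Int. Conf. Mach. Learn.*, 783–791.

Marlin, B., Khan, M. and Murphy, K. (2011). Piecewise bounds for estimating Bernoulli-logistic latent Gaussian models. *Proc. 28th Int. Conf. Mach. Learn.*, 633–640.

She, Y. and Owen, A. B. (2011). Outlier detection using nonconvex penalized regression. *J. Amer. Statist. Assoc.* 106, 626–639.
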